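# Optimal Single-Value Watermark Detection for Tables with Derived Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Tables are often copied in fragments, so a watermark should ideally be recognizable in a single value. Cui and Bi proposed a distribution-preserving watermark with this property for one column. With several columns, however, their test of a value uses the preceding values in its row. In this work, we determine how far single-value detection extends when some columns are computed from others. We consider a known distribution under which $p$ columns are real-analytic functions of $d$ continuous variables, subject to transversality and regularity conditions, and we let the distortion tend to zero. If the key raises the probability of any event by at most a factor $B$, the best false positive rate attainable in all columns is $B^{-1/\theta+o(1)}$. Here $\theta\in[d,p]$ is the value of a linear program determined by the additive identities among the columns. The lower bound also holds, with $B=N^d$, for every watermark that survives errors of $1/N$ times its distortion, and we match this bound for several families of tables. For example, the optimal rate is $N^{-4/5+o(1)}$ for a table listing two risks, their ratio, the ratio of their complements, and their odds ratio. The proof rests on a Brascamp–Lieb inequality for weak limits, with the exact range of exponents.

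## 1 Introduction

A tabular watermark lets the owner of a dataset recognize it after release. Three properties are desirable. First, the released rows should have the original distribution. Second, each row should stay close to the row it replaces. Third, a small fragment should suffice for detection.

Cui and Bi [6] pursue these goals with STAMP. For one column with distribution function $F$, it releases $F^{-1}\circ G(F(X)+e)$, where $e$ is a Laplace key of scale $b$ and $G$ is the distribution function of $F(X)+e$. Given its key, one value can be tested with false positive rate of order $1/b$. Further columns are treated through conditional distribution functions. The test of column $j$ therefore needs columns $1,\dots,j-1$, and a column determined by earlier ones has no conditional randomness in which to place a key.

Such derived columns are common: totals, ratios and indices are all examples. A watermark that preserves the distribution must preserve their formulas, so it cannot edit the cells separately as the binning method of [10] does. Selection among generated rows [7] and query-preserving database watermarks [8] respect structure in other ways. Optimal error probabilities have been studied for detectors that see a whole generated sequence [9]. To our knowledge, the best performance of a detector that sees one cell has not been determined for tables with derived columns.

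This article determines it, for analytic tables and vanishing distortion, through the *additive identities* $\sum_j g_j(X_j)=\text{constant}$ that the columns satisfy. An identity lets one choice by the watermarker mark several cells. We construct watermarks that use identities in this way, and prove that no watermark of the same strength has a better error exponent.

The closest mathematical work concerns weak limits of products $\prod_j f_j\circ\phi_j$. When there is no identity, Joly, Métivier and Rauch [13] proved weak continuity for three factors in the plane. Christ obtained quantitative versions for three factors [4] and, under auxiliary hypotheses, for four [5]. Identities destroy weak continuity, and they occur in the simplest derived columns. Our Theorem 3 identifies the Hölder-type inequalities that survive, for any number of factors and any system of identities.

Section 2 formulates the problem, and Section 3 describes the watermark. Section 4 states the results, which Section 5 applies to four families of tables. Section 6 discusses their limits. The general proofs are in the Appendix.

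## 2 Problem Setup and Background

### 2.1 Problem Setup

A row is $X=\Phi(U)=(\phi_1(U),\dots,\phi_p(U))$, and its distribution $F$ is known. Let $\Omega\subset\mathbb R^d$ be open and convex, with $d\ge2$. We assume the following throughout.

**(A1)** Each $\phi_j$ is real analytic on $\Omega$ and has connected level sets. At every point, the gradients $\nabla\phi_j$ are nonzero and pairwise linearly independent.

**(A2)** The map $\Phi$ is injective and its Jacobian has rank $d$. The variable $U$ has a density on a closed cube $Q\subset\Omega$, bounded above and away from zero.

Fix $\beta\in(0,1)$. A *watermark* consists of a key $K$ independent of $X$, a possibly randomized insertion rule $(X,K)\mapsto\tilde X$, and acceptance regions $\mathcal C_j(K)\subset\mathbb R$. It has *distortion* $\delta$ and *false positive rates* $\alpha_1,\dots,\alpha_p$ if
$$
\tilde X\sim F,\qquad \|\tilde X-X\|_\infty\le\delta,\qquad P(X_j\in\mathcal C_j(K))\le\alpha_j,
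$$
$$
P\big(\tilde X_j\in\mathcal C_j(K)\text{ for all }j\big)\ge1-\beta. \tag{1}
$$
Thus the detector knows the key and the column label, and sees one value.

Without a further restriction, arbitrarily much evidence can be hidden in remote digits. We consider two restrictions.

* The watermark has *strength* $B\ge1$ if $P(\tilde X\in\cdot\mid K)\le B\,F(\cdot)$ almost surely. This measures how far the data depart from $F$ under a fixed key. Selection among $B$ candidates, each with law $F$, has strength $B$. In univariate STAMP, the corresponding ratio is of order $b$ for a typical key.
* The watermark is *$N$-robust*, for $N\ge1$, if (1) holds with $\tilde X_j\in\mathcal C_j(K)$ replaced by $[\tilde X_j-\eta,\tilde X_j+\eta]\subset\mathcal C_j(K)$, where $\eta=\delta/N$.

Let $\alpha_{\rm str}(B)$ be the infimum of the $\alpha$ for which, for every sufficiently small $\delta$, some watermark of strength $B$ has all false positive rates at most $\alpha$. Define $\alpha_{\rm rob}(N)$ likewise for $N$-robust watermarks of unrestricted strength.

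### 2.2 Background: Additive Identities

Let $\mathcal O$ be the real vector space of analytic functions on $\Omega$ modulo constants. We represent its elements by functions vanishing at a fixed point. Let $\mathcal O_j$ be the subspace of functions $g\circ\phi_j$ with $g$ analytic. An *identity* is a tuple $G_j\in\mathcal O_j$ with $\sum_jG_j=0$. In web geometry, identities are called abelian relations [16].

Call $w\in[0,\infty)^p$ *admissible* if
$$
\sum_j w_j\dim(V\cap\mathcal O_j)\le\dim V
\quad\text{for every finite-dimensional }V\subset\mathcal O. \tag{2}
$$
This is a dimension condition of Brascamp–Lieb type [2], and it implies $w_j\le1$. Define
$$
\theta=\max\Big\{\sum_jw_j:\ w\text{ admissible}\Big\}.
$$

A *design* is a finite list of nonzero finite-dimensional subspaces $V^i\subset\mathcal O$ with weights $t_i>0$. We denote it by the function
$$
h(W)=\sum_it_i\dim(V^i\cap W)
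$$
on subspaces $W\subset\mathcal O$. Let $\operatorname{rk}W=\max_u\dim\{\nabla G(u):G\in W\}$. The design is *feasible* if $h(W)\le\operatorname{rk}W$ for every $W$.

## 3 Method

The watermark steers many phases of the row toward zero, as in dithered quantization [3]. Phases respect only integer relations, so we first pass to rational spaces by the monomial device of interference alignment [15].

**Lemma 1.** *For every design $h$ and $\varepsilon\in(0,1/2)$, there are nonzero finite-dimensional $\mathbb Q$-subspaces $\Gamma^i\subset V^i$ and weights $t_i'>0$ such that $h'(W)=\sum_it_i'\dim_{\mathbb Q}(\Gamma^i\cap W)$ satisfies*
$$
h'(W)\le(1-\varepsilon)h(W)\ \text{ for all real subspaces }W,
\qquad h'(\mathcal O_j)\ge(1-2\varepsilon)h(\mathcal O_j).
$$

### 3.1 Insertion Method

Let the coordinates of $G^i:\Omega\to\mathbb R^{m_i}$ be a basis of $\Gamma^i$. Write $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the maximum distance to zero of the coordinates of a point of a torus.

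Fix a small $a>0$. Let $q$ be a Fejér mean of the uniform density on $[-a/2,a/2]\subset\mathbb T$. Choose its degree $D$ so large that $[-a,a]$ has probability at least $1-\varepsilon/(2\max_i m_i)$. Then $q$ is a trigonometric polynomial with $0\le q\le1/a$. Set
$$
n_i=\lfloor t_i'\log N/\log(1/a)\rfloor .
$$
For each $i$ and $1\le l\le n_i$, the key contains independent uniform variables $\lambda_{il}\in[1,2]$ and $\zeta_{il}\in\mathbb T^{m_i}$. Define
$$
\Theta_{il}(u)=\frac{a\lambda_{il}}{\eta}G^i(u)+\zeta_{il},
\qquad
\omega(u)=\prod_{i,l}q^{\otimes m_i}(\Theta_{il}(u)).
$$
Notice that $E_K\omega(u)=1$ for every $u$. Partition $Q$ into equal cubes, of side comparable to $\delta$, on which each $\phi_j$ varies by at most $\delta$. Let $F_R$ be the law of $U$ given $U\in R$. We use the usual accept-or-resample coupling.

**Algorithm 1 (Insertion).**

1. Find the cube $R$ containing $U$, and compute $Z_R=\int\omega\,dF_R$.
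2. Form the subprobability measure $M_K=(1-\beta/4)\,\omega F_R/\max(1,Z_R)$.
3. With probability $M_K(R)$, draw $\tilde U$ from normalized $M_K$. Otherwise, draw it from normalized $F_R-E_KM_K$.
4. Return $\tilde X=\Phi(\tilde U)$.

### 3.2 Detection Method

Let $k_{ij}=\dim_{\mathbb Q}(\Gamma^i\cap\mathcal O_j)$. Choose an integer matrix $A_{ij}$ with $k_{ij}$ independent rows such that $A_{ij}G^i=g_{ij}\circ\phi_j$. Then $A_{ij}\Theta_{il}$ can be computed from column $j$ alone. Let $C_0\ge1$ bound all the numbers $\|A_{ij}\|_{\infty\to\infty}+2\operatorname{Lip}(g_{ij})$, with Lipschitz constants taken near $\phi_j(Q)$.

**Algorithm 2 (Detection of a value $z$ in column $j$).**

1. Reject if $z\notin\phi_j(\Omega)$.
2. Say that block $(i,l)$ passes if $\|a\lambda_{il}g_{ij}(z)/\eta+A_{ij}\zeta_{il}\|\le C_0a$.
3. Accept if, for every $i$, at least $(1-\varepsilon)n_i$ blocks pass.

**Remark 1 (Several rows).** One key can serve a whole table, and then detection needs no row labels. Independent keys make the released rows i.i.d. from $F$. In that case, searching through $n$ keys multiplies the false positive rates by at most $n$. The lower bounds below apply even if the detector is told which key to use.

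## 4 Theoretical Properties

We begin with the performance of the construction.

**Theorem 1.** *Assume (A1) and (A2). Let $h$ be a feasible design and let $\varepsilon_0>0$. For all large $N$ and then all sufficiently small $\delta$, Algorithms 1 and 2, with suitable $\varepsilon$ and $a$, give an $N$-robust watermark of strength $N^{h(\mathcal O)}$ with*
$$
\alpha_j\le N^{-h(\mathcal O_j)+\varepsilon_0}.
$$

The next theorem applies to arbitrary keys, insertion rules and measurable acceptance regions.

**Theorem 2.** *Assume (A1) and (A2). There is $c>0$, depending only on the table and $\beta$, with the following property. Suppose that watermarks with rates $\alpha_1,\dots,\alpha_p$ exist for arbitrarily small $\delta$, and let $w$ be admissible.*

*(i) If they have strength $B$, then $\prod_j\alpha_j^{w_j}\ge c/B$.*

*(ii) If they are $N$-robust, then $\prod_j\alpha_j^{w_j}\ge c/N^d$.*

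For a given strength, the exponents in the two theorems match for every table.

**Corollary 1.** *Assume (A1) and (A2), and let $s\in[0,\infty)^p$. With $\delta\to0$ first and $B\to\infty$ afterwards, rates $\alpha_j\le B^{-s_j+o(1)}$ are attainable at strength $B$ if and only if $w\cdot s\le1$ for every admissible $w$. In particular,*
$$
\alpha_{\rm str}(B)=B^{-1/\theta+o(1)}.
$$
*Moreover, $\alpha_{\rm rob}(N)\ge cN^{-d/\theta}$. If some feasible design has $h(\mathcal O_j)\ge d/\theta$ for all $j$, then $\alpha_{\rm rob}(N)=N^{-d/\theta+o(1)}$.*

Small distortion is essential here. A key that names a subcube of probability about $1/B$, from which the row is redrawn, gives rates of order $B^{-1/d}$ for every table. STAMP behaves similarly for large $b$. Keeping the original row replaces $d$ by $\theta$.

**Corollary 2.** *Assume (A1) and (A2). The admissible vectors form a rational polytope, and $d\le\theta\le p$. We have $\theta=p$ exactly when there is no nonzero identity. If every $d$ of the gradients are independent at every point, the following are equivalent:*

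*(i) $\theta=d$;*

*(ii) $\alpha_{\rm rob}(N)=N^{-1+o(1)}$;*

*(iii) there are nonzero $G_j\in\mathcal O_j$, $j=1,\dots,p$, spanning a space of dimension $d$.*

For such tables, the rate $1/N$ is therefore available in every column exactly when the table becomes linear after each column is transformed separately.

Theorem 2 follows from an inequality for weak limits. Factors with $w_j=0$ are omitted.

**Theorem 3.** *Assume (A1), and let $w$ be admissible. Suppose that $f_j^\nu:\mathbb R\to[0,1]$ converges weak-star to $f_j$ for each $j$. Then, for every nonnegative $\psi\in L^1(\Omega)$,*
$$
\limsup_{\nu\to\infty}\int\psi\prod_j(f_j^\nu\circ\phi_j)^{w_j}
\le\int\psi\prod_j(f_j\circ\phi_j)^{w_j}. \tag{3}
$$

Under (A1) and (A2), admissibility is also necessary among $w\in[0,1]^p$. Indeed, the proof of Theorem 2(i) uses only (3), and its conclusion contradicts Theorem 1 for the design $V$ with weight $1/\dim V$ whenever $V$ violates (2).

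## 5 Examples

In this section $d=2$ and $U=(x,y)$. The cube $Q$ and the density are arbitrary subject to (A2). The table omits $o(1)$ terms in the exponents.

| Columns | $\theta$ | $\alpha_{\rm str}(B)$ | $\alpha_{\rm rob}(N)$ |
|---|---|---|---|
| $p\ge2$ pairwise nonproportional linear forms | $2$ | $B^{-1/2}$ | $N^{-1}$ |
| $x,\ y,\ \frac xy,\ \frac{1-x}{1-y},\ \frac{x(1-y)}{y(1-x)}$ | $5/2$ | $B^{-2/5}$ | $N^{-4/5}$ |
| $x,\ y,\ x+y,\ xy$ | $3$ | $B^{-1/3}$ | $N^{-2/3}$ |
| $x+jy+\epsilon y^{j+1}$, $1\le j\le p$ | $p$ | $B^{-1/p}$ | $N^{-2/p}$ |

By (2), every design gives $\theta\le h(\mathcal O)/\min_jh(\mathcal O_j)$. In each case it therefore suffices to exhibit an admissible vector and a matching feasible design.

### 5.1 Linear Columns

Give weight $1$ to the space of linear forms, and take $w=(1,1,0,\dots,0)$. No arithmetic condition on the coefficients is needed.

### 5.2 Risks and Their Ratios

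Take $\Omega=\{0<x<y<1\}$. These five columns form Bol's web [16]. Let $V$ be spanned by
$$
\log x,\quad\log(1-x),\quad\log y,\quad\log(1-y),\quad\log(y-x).
$$
It contains the plane $V_j=\langle\log X_j,\log|1-X_j|\rangle$ for each $j$. The first four planes span $V$, so they give three independent identities. By Bol's bound, four columns in the plane have at most three [16]. Hence $\mathcal O_1,\dots,\mathcal O_4$ are independent modulo $V$, and $V\cap\mathcal O_j=V_j$ for $j\le4$.

The planes $V_2,V_3,V_4$ meet $V_1$ trivially, and they become the three coordinate planes in $V/V_1$. Each coordinate axis lies in two of them. Lemma 2(i) in the Appendix now shows that $w=(1,\frac12,\frac12,\frac12,0)$ is admissible.

Give $V$ weight $2/5$. For feasibility, we must exclude a three-dimensional $W\subset V$ of rank one. Such a $W$ would contain two independent functions $f_i(x)+g_i(y)$ with $f_1'g_2'=f_2'g_1'$. Separation of variables forces both to depend only on $x$, or both only on $y$. Then $W\subset V_1$ or $W\subset V_2$, a contradiction.

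### 5.3 A Sum and a Product

Take $\Omega=\{0<x<y\}$ and put $s=x+y$. A nonzero identity among $x$, $s$ and $x(s-x)$ would express $(s-2x)/x$ locally as a function of $x$ times a function of $s$, which is impossible. So $(1,0,1,1)$ is admissible.

Give weight $1/3$ to each of $\langle x,y\rangle$, $\langle\log x,\log y\rangle$, $\langle x+y\rangle$ and $\langle\log xy\rangle$. Then $h(\mathcal O)=2$ and $h(\mathcal O_j)=2/3$. A space of rank one meets each plane in at most a line and contains at most one of the two lines, so the design is feasible.

### 5.4 A Perturbed Linear Table

Let $p\ge2$, $\Omega=\mathbb R\times(-1,1)$, $0<\epsilon<1/(2p+2)$ and $P_j(y)=jy+\epsilon y^{j+1}$. We use translation symmetry as in [14]. The analytic solutions of $\sum_j\xi_j(\phi_j)\nabla\phi_j=0$ form a finite-dimensional space, by Lemma 4 in the Appendix. This space is closed under $\xi_j\mapsto\xi_j'$.

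If it were nonzero, it would have a complex eigenvector $\xi_j(t)=c_je^{\lambda t}$, giving $\sum_jc_jP_j'e^{\lambda P_j}=0$. The terms have distinct degrees if $\lambda=0$, and distinct orders as entire functions otherwise. Hence there is no nonzero identity, and $\theta=p$. The matching design gives weight $2/p$ to each $\langle\phi_j\rangle$.

Thus an arbitrarily small perturbation of a linear table raises the ratio $N$ needed for a rate $\alpha$ from $\alpha^{-1+o(1)}$ to $\alpha^{-p/2+o(1)}$.

## 6 Discussion

For the analytic tables considered here, additive identities determine the optimal exponents of single-value detection at a given strength and vanishing distortion.

Several questions remain. First, the lower bound uses compactness and does not say how small $\delta$ must be. Second, we determine the robust exponent only when a matching feasible design exists. Third, we assume that $F$ is known and that derived columns obey their formulas exactly. Estimated distributions and approximate formulas require further work.

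## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences.

### Proof of Lemma 1

Fix $i$ and identify $V^i$ with $\mathbb R^m$. Choose a basis of each $V^i\cap\mathcal O_j$. Let $M_n\subset\mathbb R$ be the $\mathbb Q$-span of the monomials of degree at most $n$ in the entries of these basis vectors. Since $\dim M_n$ grows at most polynomially, some $n$ satisfies $\dim M_n\ge(1-\varepsilon)\dim M_{n+1}$.

Put $\Gamma^i=M_{n+1}^m$ and $t_i'=(1-\varepsilon)t_i/\dim M_{n+1}$. The space $V^i\cap W$ projects injectively onto some $\dim(V^i\cap W)$ coordinates, which gives the first inequality. The space $\Gamma^i\cap\mathcal O_j$ contains every combination of the chosen basis with coefficients in $M_n$, which gives the second. ∎

### Proof of Theorem 1

*Fidelity and strength.* We have $E_KM_K\le(1-\beta/4)F_R$. So the residual measure is nonnegative and has mass at least $\beta/4$. Averaging Step 3 over the key gives exactly $F_R$. Hence $\tilde X\sim F$, and the distortion is at most $\delta$. Given the key, the density of $\tilde U$ relative to the law of $U$ is at most
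$$
\sup\omega+4/\beta\le N^{h'(\mathcal O)}+4/\beta\le N^{h(\mathcal O)}
$$
for large $N$.

*False positives.* The variable $A_{ij}\zeta_{il}$ is uniform on $\mathbb T^{k_{ij}}$. If $2C_0a<1$, any fixed $z$ is accepted with probability at most
$$
\prod_i2^{n_i}(2C_0a)^{(1-\varepsilon)n_ik_{ij}}
\le C_aN^{-(1-\varepsilon)h'(\mathcal O_j)+C/\log(1/a)},
$$
where $C$ does not depend on $a$. Choosing $\varepsilon$ and then $a$ small gives the stated rates.

*True positives.* If $\|\Theta_{il}(\tilde U)\|\le a$, then block $(i,l)$ passes at every $z$ within $\eta$ of $\tilde X_j$. For fixed $u$, reweighting the key by $\omega(u)$ makes all phase coordinates independent with density $q$. By the law of large numbers and $M_K\le\omega F_R$, the probability of failure is at most
$$
\beta/4+E(1-Z_R)_++o(1)\qquad(N\to\infty). \tag{4}
$$

Let $\mathcal S$ be the finite set of nonzero functions $\mathbf n\cdot G^i$ with $\mathbf n\in\mathbb Z^{m_i}$ and $|\mathbf n|_\infty\le D$. For $S\subset\mathcal S$, write $W_S$ for its real span. Some $\operatorname{rk}W_S$ members of $S$ have independent gradients outside a closed null set, by analyticity. Choose a compact set of probability at least $1-\beta/4$ that avoids all these null sets, and consider a cube $R$ that meets it.

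Let $Y,Y'$ be independent with law $F_R$, and put $H=(\log N)^2$. Using those independent functions as part of a local coordinate system gives, for small $\delta$,
$$
P\big(|g(Y)-g(Y')|\le H\eta\text{ for all }g\in S\big)\le C(H/N)^{\operatorname{rk}W_S}. \tag{5}
$$
Fourier expansion gives $EZ_R^2=E\prod_i\rho_i^{n_i}$, where
$$
0\le\rho_i=\sum_{\mathbf n}\big|\widehat{q^{\otimes m_i}}(\mathbf n)\big|^2
\int_1^2e^{2\pi\mathrm i\,a\lambda\,\mathbf n\cdot(G^i(Y)-G^i(Y'))/\eta}\,d\lambda .
$$
Now let $S$ be the random set of all $g\in\mathcal S$ with $|g(Y)-g(Y')|\le H\eta$. The terms with $\mathbf n\cdot G^i\notin W_S$ contribute at most $C/H$. The other vectors $\mathbf n$ are determined by some $k=\dim_{\mathbb Q}(\Gamma^i\cap W_S)$ of their coordinates. Since $|\hat q|\le1$ and $\sum|\hat q|^2\le1/a$, they contribute at most $a^{-k}$. Therefore
$$
\prod_i\rho_i^{n_i}\le(1+C/H)^{\sum_in_i}N^{h'(W_S)}
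\le(1+o(1))N^{(1-\varepsilon)\operatorname{rk}W_S}.
$$
Summing over the possible sets $S$ and using (5) gives $EZ_R^2\le1+o(1)$. As $EZ_R=1$, the quantity (4) is at most $\beta/2+o(1)$. ∎

### Proof of Theorem 2

Let $\gamma=1-\beta$, and take watermarks with $\delta_\nu\to0$. Call the event in (1), or its robust version in case (ii), success. The keys with conditional success probability at least $\gamma/2$ have probability at least $\gamma/2$. By Markov's inequality, one of them also has all conditional false positive rates at most $4p\alpha_j/\gamma$. Fix such a key for each $\nu$, outside the exceptional null sets.

Let $f_j^\nu$ be the indicator of $\mathcal C_j$, let $E_\nu=\{u:\phi_j(u)\in\mathcal C_j\text{ for all }j\}$, and let $b_\nu(u)$ be the success probability given $U=u$. Along a subsequence, $f_j^\nu\to f_j$ and $b_\nu\to b$ weak-star.

Since $\tilde X\sim F$ and $\Phi$ is bi-Lipschitz on $Q$, we have $\tilde X=\Phi(\tilde U)$ with $|\tilde U-U|\le C\delta_\nu$. Let $O$ be a closed ball in the interior of $Q$, and $O_\nu$ its $C\delta_\nu$-neighborhood. In case (i), the strength bound gives
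$$
\int_Ob_\nu\le CB\,|E_\nu\cap O_\nu|.
$$
In case (ii), every $u$ with $b_\nu(u)>0$ is within $C\delta_\nu$ of a ball of radius $c\delta_\nu/N$ contained in $E_\nu$. Fubini's theorem gives the same inequality with $B=N^d$.

Theorem 3 now yields $b\le CB\prod_j(f_j\circ\phi_j)^{w_j}$ almost everywhere on $Q$. Since $b\le1$ and $\sum_jw_j\le p$, Hölder's inequality gives
$$
\gamma/2\le E\,b(U)^{1/p}\le(CB)^{1/p}\prod_j(4p\alpha_j/\gamma)^{w_j/p}. \qquad ∎
$$

### Proof of Theorem 3

The proof is by induction on $p$. At a single scale, the inequality depends on rational relations among local frequencies. The induction hypothesis shows that frequencies which violate the dimension condition cannot oscillate. They then produce analytic identities which violate (2). Finally, we combine the scales.

#### Part 1: The dimension condition

For subspaces $A_j$ of any vector space $A$, define admissibility as in (2).

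**Lemma 2.**

*(i) If $w$ is admissible for $(A;A_j)$, it is admissible for any $(A';A_j')$ that embeds linearly in $A$ with $A_j'$ mapped into $A_j$. If $w$ is admissible for $(W;A_j\cap W)$ and for the images of the $A_j$ in $A/W$, it is admissible for $A$. In particular, direct sums preserve admissibility.*

*(ii) Let $A$ be the character group of a torus, tensored with $\mathbb Q$, and let $w$ be admissible. If the bounded functions $f_j\ge0$ have Fourier spectra in $A_j$, then $\int\prod_jf_j^{w_j}\le\prod_j(\int f_j)^{w_j}$.*

*(iii) Admissibility over $\mathbb R$ implies admissibility of the same spaces over $\mathbb Q$.*

*Proof.* The first claim of (i) is immediate. The second follows from
$$
\dim(V\cap A_j)\le\dim(V\cap W\cap A_j)+\dim(\bar V\cap\bar A_j),
$$
where bars denote images in $A/W$.

For (ii) and (iii) we use the induction of [2]. We may assume that $A$ is finite-dimensional and all $A_j$ are nonzero. Only finitely many distinct inequalities occur, so the admissible vectors form a polytope. It suffices to treat its vertices, by Hölder's inequality in (ii) and by linearity in (iii).

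Suppose that equality holds for a subspace $W\ne0,A$. Subtracting this equality shows that $w$ is admissible on $A/W$, as well as on $W$. For (ii), apply induction on the dimension to each coset of the subtorus annihilated by $W$, and then to the quotient torus. For (iii), apply induction and (i).

If there is no such $W$, the vertex has at most one nonzero coordinate, and that coordinate is at most $1$. Then (ii) is Jensen's inequality and (iii) is immediate. ∎

#### Part 2: Stationary processes

**Lemma 3.** *Let $T_j$ be continuous flows on compact metric spaces, and let $\ell_j\in\mathbb R^d$ be nonzero and pairwise independent. Let $\mu$ be an ergodic probability measure for the action $T^v=(T_j^{\ell_j\cdot v})_j$ of $\mathbb R^d$. Let $E_j\subset\mathbb R$ be the $\mathbb Q$-span of the eigenfrequencies of its $j$th marginal. If $w$ is admissible over $\mathbb Q$ for $(\mathbb R^d;E_j\ell_j)$ and $w_j\le1$, then for bounded $f_j\ge0$,*
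$$
\int\prod_jf_j(y_j)^{w_j}\,d\mu\le\prod_j\Big(\int f_j(y_j)\,d\mu\Big)^{w_j}.
$$

*Proof.* Each marginal is an ergodic flow. For bounded real $g$, its uniformity seminorms are
$$
\|g\|_{U^1}=\Big|\int g\Big|,\qquad
\|g\|_{U^{k+1}}^{2^{k+1}}=\lim_{R\to\infty}\frac1R\int_0^R\|g\cdot g\circ T_j^s\|_{U^k}^{2^k}\,ds .
$$
We use two published results.

* For an ergodic flow and each $k$, there is a factor $\mathcal Z$ such that $E[g\mid\mathcal Z]=0$ implies $\|g\|_{U^k}=0$, and $\mathcal Z$ is an inverse limit of nilflows ([11]; see [17, 19] for flows). A nilflow is a one-parameter group of translations of $G/\Lambda$ with Haar measure, where $G$ is a nilpotent Lie group and $\Lambda$ is a lattice. By ergodicity, $G$ may be taken connected and simply connected.
* An ergodic probability measure for a connected group of translations of such a space is the invariant measure on a closed orbit of a closed connected subgroup containing the acting group [18].

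For $|g_j|\le1$, we have $|\int\prod_jg_j\,d\mu|\le\|g_1\|_{U^p}$, by induction on $p$. The case $p=1$ is the definition. For $p>1$, choose $v$ with $\ell_p\cdot v=0$ and $\ell_1\cdot v=1$. Average along $T^{sv}$, remove $g_p$ by Cauchy–Schwarz, and apply the case $p-1$. The square of the integral is then at most
$$
\limsup_{R\to\infty}\frac1{R^2}\int_0^R\!\!\int_0^R\|g_1\cdot g_1\circ T_1^{s-s'}\|_{U^{p-1}}\,ds\,ds'\le\|g_1\|_{U^p}^2 .
$$
The same bound holds for every index. We can therefore replace each $f_j^{w_j}$ by its conditional expectation on $\mathcal Z$. By approximation and Jensen's inequality, it suffices to prove the lemma for nilflows $G_j/\Lambda_j$.

After a change of base points, $\mu$ is the invariant measure on $H/(H\cap\prod_j\Lambda_j)$ for a connected subgroup $H\subset\prod_jG_j$. Its marginals are Haar measures, so $H$ maps onto each $G_j$. Let $\mathfrak h^k$ and $\mathfrak g_j^k$ be the lower central series of the rational Lie algebras, and put
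$$
A^k=(\mathfrak h^k/\mathfrak h^{k+1})^*,\qquad A_j^k=(\mathfrak g_j^k/\mathfrak g_j^{k+1})^*\subset A^k .
$$
The characters in $A^1$ are eigenfunctions of $T^v$. By ergodicity, taking their frequencies embeds $A^1$ in $\mathbb R^d$, and it maps $A_j^1$ into $E_j\ell_j$. So $w$ is admissible for $A^1$.

The dual of the iterated Lie bracket embeds $A^k$ in $(A^1)^{\otimes k}$, and maps $A_j^k$ into $A_j^1\otimes(A^1)^{\otimes(k-1)}$. The latter arrangement is a direct sum of copies of $(A^1;A_j^1)$. By Lemma 2(i), $w$ is admissible for every $A^k$.

The last nontrivial term $H^k$ of the lower central series acts through a torus with rational character space $A^k$. Apply Lemma 2(ii) on each of its orbits. The left side of the desired inequality does not decrease when each $f_j$ is replaced by its average over $G_j^k$, and the right side is unchanged. Divide by $H^k$ and $G_j^k$, and repeat until all the functions are constant. ∎

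#### Part 3: Measurable solutions give analytic solutions

**Lemma 4.** *Assume (A1). Let $L\subset\prod_j\mathbb R^{k_j}$ be a subspace containing no nonzero vector supported on one block. Suppose that measurable functions $\xi_j:\mathbb R\to\mathbb R^{k_j}$ satisfy*
$$
\big(\partial_v\phi_j(u)\,\xi_j(\phi_j(u))\big)_j\in L\quad\text{for all }v\in\mathbb R^d \tag{6}
$$
*on a set $E$ of positive measure. Then some analytic solution of (6) on $\Omega$ has the same values at some $u_0\in E$. Also, the space of identities is finite-dimensional.*

*Proof. Step 1: Lipschitz regularity.* Suppose that
$$
\sum_ja_j\cdot(y_j\circ\phi_j)=b
$$
on a set $E$ of positive measure, where the $a_j$ are smooth and nowhere zero, $b$ is Lipschitz, and the $y_j$ are measurable. We show that each $y_j$ is Lipschitz on a set $T_j$, where $E'=E\cap\bigcap_j\phi_j^{-1}(T_j)$ has positive measure. We adapt the classical method of averaging a functional equation [12].

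After shrinking $E$, we may take the $y_j$ bounded and Borel. Magnify around a density point of $E$, and normalize each $\phi_j$ affinely. On the ball of radius $3$, the functions $\phi_j$ then approach linear forms $n_j\cdot u$ in $C^3$, with pairwise nonparallel unit vectors $n_j$. The complement of $E$ in this ball has measure tending to zero. All constants below are uniform in the magnification.

Let $I=[-1,1]$. Let $Z$ have a fixed smooth density supported in a small ball around zero in $n_j^\perp$. For $t\in I$, let $\gamma_j(t)$ be the point of the line $Z+\mathbb Rn_j$, within the ball of radius $3$, at which $\phi_j=t$. For $i\ne j$, we have $\phi_i(\gamma_j(t))\in I$, because $|n_i\cdot n_j|<1$. Its derivative in some fixed direction of $Z$ is bounded away from zero. A change of variables therefore gives, for smooth $c$ and bounded $g$,
$$
E\big[c(\gamma_j(t))\,g(\phi_i(\gamma_j(t)))\big]=\int_Ig(s)\kappa(t,s)\,ds, \tag{7}
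$$
with $\kappa$ bounded and Lipschitz in $t$.

For a small $\epsilon>0$, let $T_j=\{t\in I:P(\gamma_j(t)\notin E)\le\epsilon\}$. With enough magnification, $|I\setminus T_j|\le\epsilon$. Then $E'$ has positive measure, and (7) gives $P(\gamma_j(t)\notin E')\le C\epsilon$ for $t\in T_j$.

For $\sigma>0$, define the finite number
$$
M_\sigma=\max_j\sup_{t,t'\in T_j}\frac{|y_j(t)-y_j(t')|}{|t-t'|+\sigma}.
$$
Let $\tilde y_j$ equal $y_j$ on $T_j$ and $\inf_{s\in T_j}\{y_j(s)+M_\sigma(|t-s|+\sigma)\}$ elsewhere, truncated to the bounds of $y_j$. It satisfies $|\tilde y_j(t)-\tilde y_j(t')|\le M_\sigma(|t-t'|+\sigma)$ everywhere. Put
$$
\Psi=\Big(b-\sum_{i\ne j}a_i\,\tilde y_i\circ\phi_i\Big)\Big/a_j,
\qquad\Delta=\Psi(\gamma_j(t))-\Psi(\gamma_j(t')),
$$
where $t,t'\in T_j$. Then $\Delta=y_j(t)-y_j(t')$ with probability at least $1-C\epsilon$. Always, $|\Delta|\le C(1+M_\sigma)(|t-t'|+\sigma)$. By (7), $|E\Delta|\le C|t-t'|$. Together these give
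$$
(1-C\epsilon)M_\sigma\le C+C\epsilon(1+M_\sigma).
$$
For small $\epsilon$, this bounds $M_\sigma$ independently of $\sigma$, as required.

*Step 2: A formal solution.* By exhaustion, almost all of $E$ in Step 1 is covered by countably many such sets $E'$. Define $y_j'$ on the corresponding sets $T_j$ by differentiating Lipschitz extensions. This is consistent almost everywhere, because Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. For the same reason, the equation can be differentiated almost everywhere on $E$.

Return to (6). For $r$ in a basis of $L^\perp$, the functions $y_j=r_j\cdot\xi_j$ satisfy
$$
\sum_j(y_j\circ\phi_j)\nabla\phi_j=0 \tag{8}
$$
on $E$. Restrict to a ball that meets $E$ in positive measure and on which some $v$ makes all $\partial_v\phi_j$ nonzero. After $k$ differentiations along $v$, the $v$-component of (8) reads
$$
\sum_j(\partial_v\phi_j)^{k+1}\,y_j^{(k)}\circ\phi_j=b_k, \tag{9}
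$$
where $b_k$ is a linear combination of lower derivatives with analytic coefficients. Inductively, $b_k$ is Lipschitz on each of countably many pieces, so Step 1 defines $y_j^{(k+1)}$.

The hypothesis on $L$ says that the blocks $r_j$ span $\mathbb R^{k_j}$. Hence $\xi_j$ also has derivatives of every order in this sense. At almost every remaining $u_0\in E$, they satisfy all the partial derivatives of all the equations (8). Their Taylor series thus solve (6) formally at $u_0$.

*Step 3: Convergence.* For each $u$, the $p$ polynomials $v\mapsto(\nabla\phi_j(u)\cdot v)^{p+1}$ are independent, by restriction to a generic plane and Vandermonde's determinant. Equation (9) with $k=p$ holds for all $v$, so it can be solved for the highest derivatives with analytic coefficients. Consequently, for any formal solution of (8), the vector $J=(y_j^{(k)}\circ\phi_j)_{j,\,k<p}$ satisfies
$$
\partial_iJ=M_i(u)J,
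$$
where the matrices $M_i$ are analytic on $\Omega$ and do not depend on the solution.

Solve this linear system along each segment from $u_0$, starting from $J(u_0)$. The result is analytic on $\Omega$. Its Taylor series is the formal $J$, since the two agree on every line through $u_0$. Thus $y_j\circ\phi_j$ extends analytically to $\Omega$, with gradient parallel to $\nabla\phi_j$, and (8) persists. The extension is a function of $\phi_j$ because level sets are connected. This gives the analytic solution of (6). Since $J(u_0)$ determines a solution of (8), the space of identities is finite-dimensional. ∎

#### Part 4: A single scale

We now begin the induction. We may assume that all $w_j>0$, that $\psi\in C_c^\infty(\Omega)$, and that all $f_j^\nu$ vanish outside a fixed bounded interval. For $p=1$, (3) follows from concavity. Suppose that $p\ge2$ and that (3) holds for every proper subset of the columns.

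Fix $\kappa>0$. Let $P_k$ be convolution with a Gaussian of standard deviation $2^{-k}$, and let $P_\infty$ be the identity. Put
$$
I_\nu(k)=\int\psi\prod_j\big(\kappa+(P_kf_j^\nu)\circ\phi_j\big)^{w_j}.
$$
We claim that if $k_\nu\to\infty$ and the inner limits exist, then
$$
\lim_\nu I_\nu(k_\nu)\le\lim_{R\to\infty}\lim_\nu I_\nu(k_\nu-R). \tag{10}
$$

We use Young measures on local patterns, as in [1]. Let $\mathcal X$ be the compact space of $1$-Lipschitz functions $\mathbb R\to[0,1]$, with locally uniform convergence and the shift flow. Define $y_j^\nu(t)\in\mathcal X$ by
$$
y_j^\nu(t)(s)=P_{k_\nu}f_j^\nu(t+2^{-k_\nu}s).
$$
Along a subsequence, the maps $t\mapsto y_j^\nu(t)$ generate Young measures $\mu_{j,t}$, and the maps $u\mapsto(y_j^\nu(\phi_j(u)))_j$ generate Young measures $\mu_u$. That is, continuous functions of these maps converge weak-star to their integrals against these probability measures.

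For almost every $u$, three properties hold. First, the marginals of $\mu_u$ are $\mu_{j,\phi_j(u)}$. Second, $\mu_u$ is invariant under the action in Lemma 3 with $\ell_j=\nabla\phi_j(u)$, as one sees by replacing $u$ with $u+2^{-k_\nu}v$. Third, for every proper subset $S$ of the columns and all Borel sets $A_j$,
$$
\mu_u(y_j\in A_j\text{ for }j\in S)\le\prod_{j\in S}\mu_u(y_j\in A_j)^{w_j}. \tag{11}
$$
Indeed, the induction hypothesis gives the functional inequality for a countable dense family of continuous functions on $\mathcal X$, and approximation extends it to indicators.

We show that almost every ergodic component of $\mu_u$ satisfies the hypothesis of Lemma 3. Suppose that a component does not. Take a violating $\mathbb Q$-subspace $V\subset\mathbb R^d$ of least dimension, and put $V_j=V\cap E_j\ell_j$. Minimality gives $V=\sum_jV_j$. Choose eigenfrequencies $\xi_j=(\xi_{j1},\dots,\xi_{jk_j})$ such that the vectors $\xi_{jm}\ell_j$ form a basis of $V_j$.

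Evaluation on these bases identifies $V^*$ with a subspace $L\subset\prod_j\mathbb Q^{k_j}$. Let $\pi_j$ be the projection onto block $j$. If $0\ne L'\subset L$ has annihilator $W\subsetneq V$, then $\dim\pi_jL'=\dim V_j-\dim(V_j\cap W)$. Minimality therefore gives
$$
\dim L'<\sum_jw_j\dim\pi_jL'\quad\text{for every }0\ne L'\subset L. \tag{12}
$$
Writing $L_{\mathbb R}$ for the real span of $L$, we also have
$$
\big((\ell_j\cdot v)\xi_j\big)_j\in L_{\mathbb R}\text{ for all }v,
\quad\text{and each }\xi_j\text{ has }\mathbb Q\text{-independent coordinates.} \tag{13}
$$

The eigenfrequencies of an ergodic measure on $\mathcal X$ are atoms of the spectral measures of a countable dense family of continuous functions. Time averages recover those spectral measures measurably from a typical trajectory. Moreover, every atom of a finite measure on $\mathbb R$ is a quantile of rational level. Hence there is a fixed countable family of Borel functions of $y_j$ whose values include all the eigenfrequencies. There are also only countably many spaces $L$. It remains to prove the following claim.

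**Claim.** *If $L$ satisfies (12) and the maps $\xi_j:\mathcal X\to\mathbb R^{k_j}$ are Borel, then (13) has $\mu_u$-probability zero for almost every $u$.*

Fix $u$ and an index $i$. Choose $j_0\ne i$ and $v$ with $\ell_{j_0}\cdot v=0$ and $\ell_i\cdot v\ne0$. Put $Y_j=(\ell_j\cdot v)\xi_j(y_j)$. Since $Y_{j_0}=0$, inequality (11) applies to events about all $p$ variables $Y_j$.

We use the discrete inequality of [2]. It states that if $\pi_j$ are homomorphisms between finitely generated abelian groups, $s_j\in[0,1]$, and $\operatorname{rank}H\le\sum_js_j\operatorname{rank}\pi_jH$ for every subgroup $H$ of their common domain, then
$$
\sum_z\prod_jq_j(\pi_jz)^{s_j}\le C\prod_j\Big(\sum q_j\Big)^{s_j}\quad\text{for all }q_j\ge0 .
$$
By (12), this applies to the lattice $L_{\mathbb Z}$ of integer points of $L$, with $s_j=(1-c)w_j$ for some $c\in(0,1)$.

Cover $L_{\mathbb R}$ by balls of radius $C\epsilon$ centered on $\epsilon L_{\mathbb Z}$. For $z\in\mathbb Z^{k_j}$, let $q_j(z)=\mu_u(|Y_j-\epsilon z|\le C\epsilon)$. For $j=i$, require in addition that $Y_i$ is not an atom of its own law. Then $\sum q_j\le C$, and $\sup q_i\to0$ as $\epsilon\to0$. Hence
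$$
\mu_u(Y\in L_{\mathbb R},\ Y_i\text{ is not an atom})
\le\sum_{z\in L_{\mathbb Z}}\prod_jq_j(\pi_jz)^{w_j}
\le C(\sup q_i)^{cw_i}\to0 .
$$

Thus, almost surely on (13), every $\xi_i(y_i)$ is an atom of its law. That law depends on $u$ only through $\phi_i(u)$. Its atoms are among the values of countably many measurable functions of $\phi_i(u)$, obtained from coordinatewise quantiles. If the Claim failed, there would therefore be measurable functions of $\phi_j(u)$ alone that satisfy (13) on a set of positive measure.

By (12) and $w_j\le1$, the space $L_{\mathbb R}$ contains no nonzero vector supported on one block. Lemma 4 gives an analytic solution whose blocks have $\mathbb Q$-independent coordinates at one point. Its antiderivatives give $k_j$ elements of $\mathcal O_j$ that are independent over $\mathbb Q$. Together these elements satisfy all the relations in $L^\perp$, so their $\mathbb Q$-span has dimension at most $\dim L<\sum_jw_jk_j$. This contradicts (2) and Lemma 2(iii), and proves the Claim.

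Now apply Lemma 3 on each component to the functions $\kappa+y_j(0)$. Writing $m(y)$ for the time average of $y$, we obtain
$$
\lim_\nu I_\nu(k_\nu)\le\int\psi(u)\int\prod_j(\kappa+m(y_j))^{w_j}\,d\mu_u\,du .
$$
The value $P_{k_\nu-R}f_j^\nu(t)$ is the Gaussian average of $y_j^\nu(t)$ with variance $4^R-1$. This is a continuous function on $\mathcal X$, and by the mean ergodic theorem it tends to $m(y_j)$ in $L^2(\mu_u)$ as $R\to\infty$. This proves (10).

#### Part 5: Combining the scales

Put $e_\nu(k)=\sum_j\|P_kf_j^\nu\|_2^2$. For $k\le l$, Plancherel's theorem gives $\sum_j\|P_lf_j^\nu-P_kf_j^\nu\|_2^2\le e_\nu(l)-e_\nu(k)$. Omitting $\nu$, and letting constants depend on $\kappa$, we get
$$
|I(l)-I(k)|\le C(e(l)-e(k))^{1/2}. \tag{14}
$$
For $0\le k<k'<l$, we also have
$$
I(l)\le I(k)+C(e(l)-e(k))^{3/2}+C(e(k')-e(k))^{1/2}+C2^{k-k'}. \tag{15}
$$

To prove (15), let $g_j=\kappa+P_kf_j$ and $\Delta_j=P_lf_j-P_kf_j$. By concavity,
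$$
0\le(g_j+\Delta_j)^{w_j}\le g_j^{w_j}+w_jg_j^{w_j-1}\Delta_j .
$$
Multiply these bounds and expand. By (A1), each pair $(\phi_i,\phi_j)$ has a bounded density under $\psi\,du$. So Cauchy–Schwarz bounds a term containing three distinct increments by $C\|\Delta_{j_1}\|_2\|\Delta_{j_2}\|_2\|\Delta_{j_3}\|_2$. This gives the first error in (15).

In a term with one or two increments, replace each by $P_lf_j-P_{k'}f_j$, which gives the second error. The new increment has a primitive bounded by $C2^{-k'}$. Integrate by parts along a smooth vector field $Z$ with $Z\phi_j=1$, and with $Z\phi_i=0$ if a second increment $i$ is present. The remaining factors have derivatives bounded by $C2^k$, which gives the third error.

Pass to a subsequence along which $I_\nu(\infty)$ tends to its upper limit $I_\infty$ and $e_\nu(\infty)\to e_\infty$. For fixed $k$, we have $P_kf_j^\nu\to P_kf_j$ in $L^2$. Letting $\nu\to\infty$ and then $k\to\infty$, the quantities $e_\nu(k)$ and $I_\nu(k)$ tend to
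$$
e_0=\sum_j\|f_j\|_2^2,\qquad I_0=\int\psi\prod_j(\kappa+f_j\circ\phi_j)^{w_j}.
$$
If $e_\infty=e_0$, then (14) gives $I_\infty=I_0$.

Otherwise, let $\tau=(e_\infty-e_0)/n$. For $1\le i<n$, let $k_i=k_i(\nu)$ be the least integer $k\ge0$ with $e_\nu(k)\ge e_0+i\tau$. These integers tend to infinity with $\nu$. Pass to a subsequence along which $e_\nu(k_i+R)$ and $I_\nu(k_i+R)$ converge for every $R\in\mathbb Z$, and each $k_{i+1}-k_i$ is constant or tends to infinity. By monotonicity and (14), the limits
$$
I_i^\pm=\lim_{R\to\pm\infty}\lim_\nu I_\nu(k_i+R)
$$
exist. By (10), $I_i^+\le I_i^-$.

If $k_{i+1}-k_i$ is constant, then $I_{i+1}^+=I_i^+$. Otherwise, apply (15) with $k=k_i+R$, $k'=k_i+2R$ and $l=k_{i+1}-R$. Letting $\nu\to\infty$ and then $R\to\infty$ gives
$$
I_{i+1}^+\le I_{i+1}^-\le I_i^++C\tau^{3/2}.
$$
Finally, (14) gives $I_1^-\le I_0+C\tau^{1/2}$ and $I_\infty\le I_{n-1}^++C\tau^{1/2}$. Since $n\tau\le C$, summation yields $I_\infty\le I_0+C\tau^{1/2}$. Letting $n\to\infty$ and then $\kappa\to0$ proves (3). ∎

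### Proof of Corollary 1

Necessity follows from Theorem 2(i). For sufficiency, let $\mathcal D$ be the closure of the set of $s\ge0$ for which some design has $h(\mathcal O)=1$ and $s_j\le h(\mathcal O_j)$ for all $j$. This set is convex and is closed under decreasing coordinates within $[0,\infty)^p$. A vector $w\ge0$ is admissible exactly when $w\cdot s\le1$ on $\mathcal D$. By separation, $\mathcal D$ consists of all $s\ge0$ satisfying these inequalities.

A design with $h(\mathcal O)=1$ is feasible, so Theorem 1 with $N=B$ attains every point of $\mathcal D$. The statements about $\alpha_{\rm rob}$ follow from Theorem 2(ii) and Theorem 1. ∎

### Proof of Corollary 2

Let $\mathcal V$ be the span of all terms of all identities. It is finite-dimensional by Lemma 4, and the $\mathcal O_j$ are independent modulo $\mathcal V$. By Lemma 2(i), admissibility is equivalent to $w\in[0,1]^p$ together with (2) for $V\subset\mathcal V$. These are finitely many inequalities with integer coefficients.

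The indicator of a set of columns is admissible exactly when those columns have no nonzero identity. This holds for any $d$ columns whose gradients are independent at some point. The bounds on $\theta$ and the criterion for $\theta=p$ follow.

Now suppose that every $d$ gradients are independent. Under (iii), the span of the $G_j$ has both dimension and rank $d$. Giving it weight $1$ is a feasible design, which proves (i) and (ii). Corollary 1 shows that (ii) implies (i).

Assume (i), with $p>d$, since (iii) is immediate for $p=d$. Linear programming duality gives a design with $h(\mathcal O)=d$ and all $h(\mathcal O_j)\ge1$. For each space $V$ in the design, (2) must then be an equality for the indicator of every set of $d$ columns. Hence the spaces $V\cap\mathcal O_j$ have a common dimension $k\ge1$, and $\dim V=dk$. Any $d+1$ columns thus have $k$ independent identities.

For two nonzero identities on these columns, the vectors $(g_j'(\phi_j))_j$ are proportional on an open set, with no zero entries. Their ratio is a function of each column separately, so it is locally constant. By analyticity the identities are proportional. Therefore $k=1$, which gives (iii). ∎
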